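\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\spn}{span}

\title{\Large Online submodular allocation with worst-case recourse:\\ The price of beating Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many items an online algorithm for submodular welfare maximization must reassign in order to beat the ratio $1/2$ of Greedy. Suppose that a randomized algorithm, facing an oblivious adversary, may reassign $O(m^\alpha)$ of the $m$ items after each arrival, where $0<\alpha<1$, and let $K=\lceil 1/\alpha\rceil$. For coverage valuations, the optimal competitive ratio is exactly $(K+1)/(2K)$ with unlimited computation. In polynomial time it is exactly $\gamma_K$ unless $NP=RP$, where $\gamma_1=1-1/e$ and $\gamma_{K+1}=1-\gamma_Ke^{1/\gamma_K-2}$. In particular, $m^{o(1)}$ reassignments per arrival give no constant improvement over Greedy. Our algorithms work under any matroid constraint of rank $m$, with both insertions and deletions. For general monotone submodular objectives we obtain, in polynomial time, ratios arbitrarily close to an explicit constant $\sigma_K=1/2+(1+o(1))/(8K)$. This is optimal for polynomially many value queries under a partition matroid constraint, although that hard instance is not a welfare instance.
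\end{abstract}

\section{Introduction}

In online welfare maximization, $m$ items arrive one at a time and are given to agents with monotone submodular valuations $w_1,\ldots,w_n$. The objective is the sum of the values of the agents' bundles. Greedy, which sends every item where its marginal value is largest, is $1/2$-competitive \cite{FNW78,LLN06}. Kapralov, Post and Vondr\'ak \cite{KPV13} showed that polynomial-time algorithms cannot improve this constant unless $NP=RP$, even for coverage valuations. Offline, the tight polynomial-time factor is $1-1/e$ \cite{CCPV11,KLMM08}. The proof in \cite{KPV13} makes an algorithm pay twice, once for being efficient and once for deciding early.

This raises two questions. First, how much of the loss is due to decisions being strictly final? Suppose that the algorithm may move $R$ old items after each arrival; we call $R$ its \emph{recourse}. In bipartite matching, recourse $O(1/\eps)$ replaces the barrier $1-1/e$ of \cite{KVV90} by $1-\eps$, through short augmenting paths (see \cite{SKLA20}). One might expect a little recourse to help for submodular welfare too. Second, can the two payments be told apart? That would require a setting in which efficient online algorithms are provably worse than both efficient offline algorithms and inefficient online ones.

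The closest earlier work concerns a \emph{cardinality} constraint, where bounded recourse per arrival is called consistency \cite{DFL+24}. D\"utting et al.\ \cite{DFL+25} proved that the optimal ratio with constant recourse and unlimited computation is $2/3$ for monotone submodular functions and $3/4$ for coverage. Fu, Zhang and Tao \cite{FZT26} identified $2-\sqrt2$ as the threshold for polynomially many value queries. Welfare maximization corresponds to a partition matroid, to which these algorithms do not apply. For general matroids, a swapping algorithm achieves $1/4$ under insertions with constant recourse \cite{CK15}. A different line of work compares total recourse with that of an offline solution; see \cite{FKLS26}.

\paragraph{Our results.}
Let the recourse be $O(m^\alpha)$ with $0<\alpha<1$, and let $K=\lceil1/\alpha\rceil$. Algorithms are randomized and the adversary is oblivious. The formal statements are in Section~\ref{sec:model}.
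\begin{itemize}
\item For welfare maximization with coverage valuations and unlimited computation, the optimal ratio is $\beta_K=(K+1)/(2K)$. So any constant improvement over Greedy requires polynomial recourse. More precisely, for $\log^4m\le R\le m$ the optimal ratio is $1/2+\Theta(\log R/\log m)$, for coverage as well as for monotone submodular valuations.
\item For coverage valuations and polynomial time, the optimal ratio is $\gamma_K$ unless $NP=RP$. We have $\gamma_K<\min\{1-1/e,\beta_K\}$ for every $\alpha$. Thus the two obstacles of \cite{KPV13} together cost strictly more than either one alone.
\item Both ratios can be approached under any matroid constraint of rank $m$, with insertions and deletions. In this generality, the optimal ratio for monotone submodular objectives and polynomially many value queries is a third constant $\sigma_K$, and it can be approached in polynomial time.
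\end{itemize}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & $\frac12\le\alpha<1$ & $\frac13\le\alpha<\frac12$ & $\frac14\le\alpha<\frac13$ & excess over $\frac12$ as $\alpha\to0$\\ \hline
$\beta_K$: coverage, unlimited time & $0.750$ & $0.667$ & $0.625$ & $\sim\alpha/2$\\
$\gamma_K$: coverage, polynomial time & $0.584$ & $0.562$ & $0.549$ & $\sim\alpha/4$\\
$\sigma_K$: submodular, polynomial time & $0.560$ & $0.539$ & $0.530$ & $\sim\alpha/8$
\end{tabular}
\end{center}

The hard instance for the last row uses a partition matroid, but its objective is not a sum over agents. For welfare with general submodular valuations, we show only that the polynomial-time ratio lies between $\sigma_K$ and $\gamma_K$ (unless $NP=RP$).

\paragraph{Our techniques.}
The negative results come from a game in which items arrive in $K$ batches and each batch is allocated irrevocably. (For fractional matching, batched arrivals were studied by Feng and Niazadeh \cite{FN21}.) We break the early batches into so many small pieces that later arrivals do not bring enough recourse to move them. It then suffices to find hard batched instances. The one for $\gamma_K$ is the construction of \cite{KPV13} with optimized dropout rates. The one for $\sigma_K$ nests $K$ planted instances in the style of \cite{MSV08}. The one for $\beta_K$ is built from independent events. Coverage instances of this probabilistic kind have been used for submodular welfare by Udwani and Wajc, as reported in \cite{ABHM26}, and we claim no novelty for the consequences of ours in the model without recourse.

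The algorithm keeps $K$ levels that are rebuilt at different frequencies, as in dynamic data structures \cite{BS80}. Each level chooses a solution that is good against every future, given that the later levels collect only a fraction $\rho$ of that future's marginal value. The case $\rho=1$ is the addition-robustness of \cite{DFL+25}, from which we also take the idea of randomly timed transitions. At $\rho=1$ our formulas give the constants $3/4$ and $2-\sqrt2$ of \cite{DFL+25,FZT26}. We find these solutions as stationary points of auxiliary potentials, in the spirit of non-oblivious local search \cite{FW14}. Under a general matroid constraint, or with deletions, a few updates could destroy an old level. To prevent this we pass all dangerous elements to the next level inside a set of small rank. This step uses the inverse-marginal sampling of \cite{ZTG22}.

\section{Online allocation with recourse}
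\label{sec:model}

All objectives are monotone and submodular, with $f(\emptyset)=0$. We write $f(Y\mid A)=f(A\cup Y)-f(A)$, and $\cM/Z$ for the contraction of a matroid $\cM$ by $Z$. In a \emph{coverage} function, every element is a finite set of points, and $f(S)$ counts the points in the union of $S$. Logarithms written $\log$ are in base $2$.

\paragraph{The dynamic problem.}
An adversary fixes in advance a matroid $\cM$, an objective $f$ and a sequence of updates. An update inserts or deletes a set of rank at most one, for instance a single element. Each element is inserted at most once. The set $V_t$ of elements present after update $t$ has rank at most $m$, and $m$ is known. The algorithm can evaluate $f$ and test independence on all elements inserted so far. It maintains an independent set $S_t\subseteq V_t$. It has \emph{recourse} $R$ if always $|S_t\triangle S_{t-1}|\le R$. It is \emph{$\rho$-competitive} if, for every $t$, $\E[f(S_t)]$ is at least $\rho$ times the best value of an independent subset of $V_t$.

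\paragraph{Welfare maximization.}
Here the elements are pairs (agent, item), at most one pair per item may be chosen, and $f$ is the total welfare. The arrival of an item is one update. If the valuations are coverage functions, so is $f$. Moving an item changes two elements, so recourse counts reassignments up to a constant factor. An item that the algorithm leaves unassigned can stay with its previous owner, or with any agent if it is new.

\paragraph{Three settings.}
Polynomial means polynomial in $m$ and in the size of the input seen so far.
\begin{itemize}
\item[(U)] $f$ is an explicitly given coverage function, and computation is unlimited.
\item[(C)] $f$ is an explicitly given coverage function, and time is polynomial.
\item[(S)] $f$ is given by a value oracle, and time is polynomial.
\end{itemize}
In these settings $\rho_K$ stands for $\beta_K$, $\gamma_K$ and $\sigma_K$ respectively, where $\beta_1=1$, $\gamma_1=\sigma_1=1-1/e$, and
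\[
\beta_{K+1}=1-\frac1{4\beta_K},\qquad
\gamma_{K+1}=1-\gamma_Ke^{1/\gamma_K-2},\qquad
\sigma_{K+1}=\frac{5\sigma_K-1-\sqrt{25\sigma_K^2-22\sigma_K+5}}{2}.
\]

\begin{theorem}\label{thm:hard}
Fix an integer $K\ge2$, $0<\alpha<1/(K-1)$ and $\eps>0$. No randomized algorithm with recourse $O(m^\alpha)$ is $(\rho_K+\eps)$-competitive, even without deletions, in any of the following cases:
\begin{itemize}
\item in setting (U), for welfare maximization;
\item in setting (C), for welfare maximization, unless $NP=RP$;
\item in setting (S), for partition matroids, even if only the number of queries is polynomially bounded.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:alg}
Fix an integer $K\ge2$ and $\eps>0$. In each of the three settings there is a randomized $(\rho_K-\eps)$-competitive algorithm with recourse $O_{K,\eps}(m^{1/K})$, for arbitrary matroids, with insertions and deletions.
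\end{theorem}

For $K=\lceil1/\alpha\rceil$ we have $1/K\le\alpha<1/(K-1)$. The two theorems therefore identify $\rho_K$ as the supremum of the ratios achievable with recourse $O(m^\alpha)$. The hidden constant in Theorem~\ref{thm:alg} is $2^{O(K^2/\eps^2)}$. For welfare maximization without deletions it is $O(K^2/\eps)$, which lets $K$ grow with $m$.

\begin{theorem}\label{thm:log}
Consider welfare maximization without deletions, with $m$ sufficiently large and $\log^4m\le R\le m$. For monotone submodular valuations there is a randomized polynomial-time algorithm with recourse $R$ and ratio $1/2+\Omega(\log R/\log m)$. Every randomized algorithm with recourse $R$ has ratio at most $1/2+O(\log R/\log m)$, even for coverage valuations and with unlimited computation.
\end{theorem}

We first record the properties of the constants.

\begin{claim}\label{cl:const}
We have $\beta_K=(K+1)/(2K)$. For $K\ge2$ we have $1/2<\gamma_K<\min\{1-1/e,\beta_K\}$, and $\gamma_K-1/2\sim1/(4K)$. For each $K\ge1$ there is $T\ge\sqrt2$, with $T=O(K)$, such that
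\begin{equation}\label{eq:T}
\sigma_K=\frac{T^2+T-1}{(2T+3)(T-1)},\qquad \sigma_{K+1}=\frac{T+2}{2T+3}.
\end{equation}
Finally, $\sigma_K\ge1/2+1/(10K)$ and $\sigma_K-1/2\sim1/(8K)$.
\end{claim}

\begin{proof}
The formula for $\beta_K$ follows by induction. For $\rho\in(1/2,1]$,
\begin{equation}\label{eq:min}
\min_{a\ge0}\big(1-e^{-a}(1-\rho+\rho a)\big)=1-\rho e^{1/\rho-2},
\end{equation}
and the minimum is attained only at $a=2-1/\rho$. Comparing with $a=0$ shows that it is less than $\rho$. The right side increases with $\rho$ and equals $1/2$ at $\rho=1/2$, so $\gamma_K$ decreases to $1/2$. At $\rho=1/2+x$ it equals $1/2+x-4x^2+O(x^3)$, which gives the asymptotics. It is at most $1-1/(4\rho)$, by $e^{z-1}\ge z$ at $z=1/(2\rho)$. Hence $\gamma_K<\beta_K$ by induction.

The first expression in \eqref{eq:T} is the second plus $1/((2T+3)(T-1))$. It thus decreases from $1$ to $1/2$ on $[\sqrt2,\infty)$, and $\sigma_K>1/2$ determines $T$. The second expression is then a root of $x^2-(5\sigma_K-1)x+3\sigma_K-1$. It lies in $(1/2,3/4)$ and the roots sum to more than $3/2$, so it is the smaller root $\sigma_{K+1}$. With $x_K=1/(\sigma_K-1/2)$ we get $x_{K+1}=4T+6$ and $x_{K+1}-x_K=8+4/(T+1)\le10$. As $x_1<10$, the remaining statements follow.
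\end{proof}

\begin{remark}
Randomization is necessary. Take two agents and $m-2$ items, each covering a point of its own for either agent. A deterministic algorithm splits them into $S_1$ and $S_2$ (put unassigned items in $S_1$). Now send each agent $i$ one item that covers the points of $S_i$ and is worthless to the other agent. The optimum is $2(m-2)$, and the algorithm gets at most $m-2+2R$.

It also matters that unused recourse cannot be saved. With unlimited computation, reoptimize whenever the optimum has grown by a factor $1+\eps$, and move only the items that arrived during the last $L=O(\eps^{-1}\log\eps^{-1})$ phases. The older items are together worth at most $\eps\,\OPT$. So $L$ moves per item suffice for the ratio $1-O(\eps)$.
\end{remark}

\section{Hardness of allocation with recourse}

Here we prove Theorem~\ref{thm:hard}. All matroids in this section are partition matroids: an \emph{item} is a set of elements, called its \emph{options}, of which at most one can be chosen.

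\subsection{From recourse to batches}

\paragraph{The batched game.}
The items come in $K$ batches, each with at most $N$ options in total, where $N$ is known. On receiving a batch, the algorithm gains access to $f$ on all batches so far. It must then fix its choices in the new batch for good.

\begin{lemma}\label{lem:batch}
Let $0<\eps\le1$ and $\Lambda=\lceil2KRN/\eps\rceil$. Suppose that an algorithm with recourse $R\ge1$ is $\rho$-competitive on insertion sequences of at most $2N\Lambda^{K-1}$ items. Then the batched game has a $(\rho-\eps)$-competitive algorithm. The reduction preserves welfare instances and explicit coverage functions, and its overhead is polynomial in $\Lambda^{K-1}$ and the input size.
\end{lemma}

\begin{proof}
Make $\Lambda^{K-\ell}$ copies of batch $\ell$, indexed by the residues modulo $\Lambda^{K-\ell}$. This gives at most $2N\Lambda^{K-1}$ items. Each $c\in\{0,\ldots,\Lambda^{K-1}-1\}$ selects one copy of every batch, namely copy $c\bmod\Lambda^{K-\ell}$ of batch $\ell$. For a set $S$ of options, let $S^c$ be its part in the selected copies, viewed as a set of original options. Define
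\[ f'(S)=\sum_c f(S^c). \]
This function is monotone and submodular, and it is a welfare objective if $f$ is. If $f$ is a coverage function, so is $f'$, with one copy of the universe for each $c$. A query to $f'$ takes $\Lambda^{K-1}$ queries to $f$. Using an optimal solution in all copies gives value $\Lambda^{K-1}\OPT$.

The batched algorithm draws $c$ uniformly and keeps it secret. When batch $\ell$ arrives, it feeds all copies to the given algorithm, item by item or option by option. It then commits to the current choices in the selected copy. At most $2N\Lambda^{K-\ell-1}$ updates follow, so at most a $2RN/\Lambda$ fraction of the copies of batch $\ell$ are changed later. The simulation is independent of $c$. So with probability at least $1-2KRN/\Lambda\ge1-\eps$, the committed solution is $S^c$, where $S$ is the final simulated solution. We have $\E[f(S^c)]\ge\rho\,\OPT$ and always $f(S^c)\le\OPT$. The lemma follows.
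\end{proof}

The proof needs the recourse of each step to be bounded only in expectation, and it needs competitiveness only at the last step, which may be announced in advance.

\subsection{Warm-up: coverage valuations with unlimited computation}

\begin{claim}\label{cl:U}
In the batched game with coverage valuations, $n$ agents and $n$ items per batch, no algorithm has ratio greater than $\beta_K+1/n$.
\end{claim}

\begin{proof}
In a finite uniform probability space, take independent events $E_{\ell j}$ for $\ell\in[K]$ and $j\in[n]$, of probability $p_\ell=1/(K-\ell+1)$. We measure coverage by probability. Let $\pi_1,\ldots,\pi_K$ be independent uniform permutations of $[n]$. For agent $i$, item $j$ of batch $\ell$ covers
\[ E_{\ell j}\setminus\bigcup_{k<\ell}E_{k,\pi_k(i)} . \]
Let $C_{i\ell}$ be this set for $j=\pi_\ell(i)$. Since $\prod_{k\le\ell}(1-p_k)=1-\ell/K$, the sets $C_{i1},\ldots,C_{iK}$ partition the space into parts of measure $1/K$. Allocating according to the permutations gives $\OPT=n$.

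Suppose that agent $i$ receives $t_{ik}$ items of batch $k$. Batches after $\ell$ cover nothing in $C_{i\ell}$. Let $\ell<K$. Unless she receives item $\pi_\ell(i)$ of batch $\ell$, independence shows that she covers at most a fraction
\[ 1-\prod_{k\le\ell}(1-p_k)^{t_{ik}} \]
of $C_{i\ell}$. This expression is increasing and concave in $(t_{ik})_k$, and each $t_{ik}$ has average at most $1$ over the agents. Its average is therefore at most $\ell/K$. The allocation of batch $\ell$ is independent of $\pi_\ell$, so in expectation at most one agent $i$ receives $\pi_\ell(i)$. For $\ell=K$ we use the trivial bound $1$. The expected value per agent is thus at most $\frac1K\sum_{\ell=1}^K(\ell/K+1/n)=\beta_K+1/n$.
\end{proof}

\subsection{Coverage valuations in polynomial time}

We use the following consequence of Feige's reduction \cite{Fei98}, from \cite[Section 2]{KPV13}.

\paragraph{Hardness of offline welfare.}
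\emph{Fix $\eta>0$. Given $n$ agents, $kn$ items and explicit coverage valuations over a universe $U$, it is NP-hard to tell the following cases apart. YES: some allocation gives every agent value $|U|$. NO: for all $s$, every bundle of $s$ items is worth at most $(1-e^{-s/k}+\eta)|U|$ to every agent.}

\medskip
In \cite{KPV13} the NO bound has $(1-1/k)^s$ in place of $e^{-s/k}$, and it holds for $s\le c_0k$ with $c_0$ any constant. The form above follows because $k$ may be assumed large and the bound is trivial for $s\ge k\ln(1/\eta)$.

\begin{claim}\label{cl:C}
Unless $NP=RP$, no polynomial-time algorithm for the batched game with coverage valuations has ratio $\gamma_K+\eps$, for fixed $K$ and $\eps>0$.
\end{claim}

\begin{proof}
For $a_1,\ldots,a_{K-1}\in(0,1)$ and $a_K=1$, let
\[ \Psi(a_1,\ldots,a_K)=\sum_{\ell=1}^K\Big(a_\ell\prod_{j<\ell}(1-a_j)\Big)\big(1-e^{-(a_1+\cdots+a_\ell)}\big). \]
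Then $\Psi(1)=\gamma_1$ and $\Psi(a_1,\ldots,a_K)=1-e^{-a_1}+e^{-a_1}(1-a_1)\Psi(a_2,\ldots,a_K)$. By \eqref{eq:min}, taking $a_\ell=2-1/\gamma_{K-\ell}$ for $\ell<K$ gives $\Psi=\gamma_K$. Let $\eta=\eps/3$. By continuity, we can fix integers $q_1>\cdots>q_K>q_{K+1}=0$ such that $a_\ell=1-q_{\ell+1}/q_\ell$ gives $\Psi\le\gamma_K+\eta$.

Given an offline instance, create $q_1$ teams, each a copy of its $n$ agents. Initially all teams are active. Batch $\ell$ consists of $q_\ell-q_{\ell+1}$ copies of all $kn$ items. A copy covers the same points as the original for an active agent, and nothing for the other agents. After batch $\ell$, a uniformly random set of $q_\ell-q_{\ell+1}$ active teams retires. In the YES case each batch can satisfy the teams that retire after it, so $\OPT=q_1n|U|$.

Run the algorithm, and let $s_i$ be the number of items that agent $i$ receives while active. Answer YES if some agent $i$ has value greater than $(1-e^{-s_i/k}+\eta)|U|$. In the NO case this never happens.

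Pick a random agent among those retiring after batch $\ell$. Given the history up to the allocation of batch $j\le\ell$, she is uniform among the $q_jn$ active agents. She therefore receives at most $a_jk$ items of that batch in expectation. By Jensen's inequality, the expected average of $1-e^{-s_i/k}$ over all agents is at most $\Psi$. In the YES case this gives
\[ \gamma_K+\eps\le\Psi+\eta+\Pr[\text{we answer YES}], \]
so we answer YES with probability at least $\eps/3$. Hence $NP=RP$.
\end{proof}

\subsection{Submodular objectives given by value oracles}

\paragraph{The building block.}
For $T\ge0$ let $\kappa=1/(1+T+T^2/2)$, and for $u\ge0$ define
\[
h(u)=\begin{cases}1-\kappa(1+T-u)&u\le T,\\ 1-\kappa e^{T-u}&u\ge T,\end{cases}
\qquad g(u)=\int_0^u(1-h(s))\,ds,\qquad d(u)=h(u)-g(u).
\]
The function $h$ is continuously differentiable, increasing and concave, with values in $[0,1]$. Integration gives $d(u)=\frac\kappa2((T-u)^+)^2$. In particular $g(u)\to1$ as $u\to\infty$. If $T=0$, then $d=0$ and $g(1)=\sigma_1$. If $T$ is the parameter in \eqref{eq:T} for the pair $\sigma_j,\sigma_{j+1}$, then
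\begin{equation}\label{eq:tight}
g(1)+\sigma_jd(1)=\frac\kappa2\Big(2T+1+\frac{(T-1)(T^2+T-1)}{2T+3}\Big)
=\frac\kappa2\cdot\frac{(T+2)(T^2+2T+2)}{2T+3}=\sigma_{j+1}.
\end{equation}
Fix a small $\delta>0$. For $x,z\in[0,1]$ and $y\ge0$, let
\[ \phi(x,y,z)=g(y+\min\{x,\delta\})+(x-\delta)^+g'(y+\delta)+z\,d(y+\delta). \]

\begin{claim}\label{cl:phi}
The partial derivatives of $\phi$ are nonnegative and nonincreasing in all three variables. Moreover $\phi(0,0,0)=0$, $\phi\le1$, and $\phi(1,0,z)\ge1-\delta-(1-z)d(\delta)$.
\end{claim}

\begin{proof}
Write $u=y+\delta$ and $u'=y+\min\{x,\delta\}$. From $g'=1-h=h'-d'$ we get
\[
\partial_x\phi=1-h(u'),\qquad \partial_z\phi=d(u),\qquad
\partial_y\phi=\big(h(u)-h(u')\big)+\big(1-(x-\delta)^+\big)h'(u)+(1-z)\kappa(T-u)^+ .
\]
Every term is nonnegative and nonincreasing in each variable; for $h(u)-h(u')$ this uses the concavity of $h$. The bounds follow from the identity $g+g'+d=1$.
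\end{proof}

\begin{claim}\label{cl:S}
For fixed $K$ and $\eps>0$, no algorithm for the batched game that makes polynomially many value queries has ratio $\sigma_K+\eps$.
\end{claim}

\begin{proof}
Let $\phi_\ell,g_\ell,d_\ell$ be the functions above, with $T=0$ for $\ell=K$, and with the parameter of the pair $\sigma_{K-\ell},\sigma_{K-\ell+1}$ for $\ell<K$. Choose $L\ge1$ with $g_\ell(L)\ge1-\delta$ for all $\ell$. Every batch has $k$ items with $n=\lceil2(L+1)/\delta\rceil$ options each. One option of each item is \emph{planted}, uniformly and independently. For a set $S$, let $kx_\ell$ and $ky_\ell$ be its numbers of planted and unplanted options in batch $\ell$. Define $f_{K+1}=0$,
\[ f_\ell(S)=\min\big\{1-\delta,\ \phi_\ell(x_\ell,y_\ell,f_{\ell+1}(S))\big\}, \]
and $f=f_1$. Before truncation, the marginal value of an option in batch $\ell$ is an integral of $\partial_x\phi_\ell$ or $\partial_y\phi_\ell$. That of a later option is $d_\ell(y_\ell+\delta)$ times its marginal value in $f_{\ell+1}$. Truncation preserves monotone submodularity, so by Claim~\ref{cl:phi} and induction $f$ is monotone and submodular. The same claim shows that the planted solution has value at least $1-K\delta$.

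Consider the time when batch $\ell$ is the newest, and fix the algorithm's coins and the earlier planted options. A query depends on the new planted options only through $f_\ell(S)$, where $S$ is its part in batch $\ell$. Call $S$ \emph{typical} if $x_\ell\le\delta$ or $|S|\ge(L+1)k$. In both cases
\[ f_\ell(S)=\min\{1-\delta,\ g_\ell(|S|/k)\}; \]
in the second case $y_\ell\ge L$, and both sides equal $1-\delta$. A fixed set with $|S|<(L+1)k$ has $\E[x_\ell]\le\delta/2$. By Hoeffding's inequality, every fixed set is thus typical with probability at least $1-e^{-\delta^2k/2}$.

Run the algorithm with answers computed from the last displayed formula. Its queries and its choice in batch $\ell$ are then polynomially many fixed sets. With probability $1-o(1)$ as $k\to\infty$, all are typical, and this run agrees with the true one. So with probability $1-o(1)$, the final solution has $x_\ell\le\delta$ and $y_\ell\le1$ for every $\ell$. For such a solution,
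\[ f_\ell\le\phi_\ell(\delta,1,f_{\ell+1})\le g_\ell(1)+\delta+d_\ell(1)f_{\ell+1}. \]
By \eqref{eq:tight} and induction, $f_1\le\sigma_K+K\delta$. It remains to take $\delta$ small and $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such an algorithm exists. Apply Lemma~\ref{lem:batch} with error $\eps/2$ and $R=O(m^\alpha)$. It uses $O(N^Km^{\alpha(K-1)})$ items. Since $\alpha(K-1)<1$, this is at most $m$ for a suitable $m$ polynomial in $N$. We obtain a batched algorithm of ratio $\rho_K+\eps/2$, with polynomial overhead. This contradicts Claim~\ref{cl:U} (with $n>2/\eps$), Claim~\ref{cl:C} or Claim~\ref{cl:S}.
\end{proof}

\section{Optimal algorithms with recourse}

Here we prove Theorems~\ref{thm:alg} and~\ref{thm:log}. Throughout, $\delta\le1/2$ is an accuracy parameter and $1/\delta$ is an integer.

\subsection{Hedging against the future}

The next lemma chooses a solution $A$ among known elements. The set $Y$ stands for the part of the optimum that is left to later levels, which will recover a $\rho_j$-fraction of its marginal value.

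\begin{lemma}\label{lem:hedge}
Let $j\ge1$. In each of the three settings there is a randomized procedure with the following property. Given a matroid on a set $G$ and access to $f$ on $G$, it returns an independent set $A$ such that
\[ \E\big[f(A)+\rho_jf(Y\mid A)\big]\ge(\rho_{j+1}-\delta)f(O\cup Y)-\delta v \]
for every independent $O\subseteq G$ and every set $Y$ in the domain of $f$. Here $v$ is the largest value of a single element of $G$. In settings (C) and (S), the running time is polynomial also in $j$ and $1/\delta$.
\end{lemma}

For $x\ge0$, let $X(x)$ contain each $e\in G$ independently with probability $1-\exp(-x_e)$, and let $F(x)=\E[f(X(x))]$. Then $\partial_eF(x)=\E[f(e\mid X(x))]\in[0,v]$, and all second partial derivatives lie in $[-v,0]$.

\begin{claim}\label{cl:stat}
Let $s$ be an efficiently samplable random variable in $(0,T]$, where $T\ge1$. In time polynomial in $|G|$, $T$ and $1/\delta$, we can find a convex combination $x$ of independent sets such that, with probability at least $1-\delta$,
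\begin{equation}\label{eq:stat}
\E_s\langle\nabla F(sx),\one_O-x\rangle\le\delta v\qquad\text{for all independent }O.
\end{equation}
\end{claim}

\begin{proof}
Assume $v>0$, and let $n=|G|$ and $\Phi(x)=\E_s[F(sx)/s]$. Then $\nabla\Phi(x)=\E_s[\nabla F(sx)]$. On $[0,1]^G$ we have $0\le\Phi\le nv$, and the second partial derivatives are at most $Tv$ in absolute value.

Start at $x=0$. In each round, estimate every coordinate of $\nabla\Phi(x)$ to within $\delta v/(4n)$ by sampling. Use the matroid greedy algorithm to find the set $O$ that maximizes the estimate of $\langle\nabla\Phi(x),\one_O-x\rangle$. If this estimate is at most $3\delta v/4$, stop; then \eqref{eq:stat} holds. Otherwise the true value is at least $\delta v/2$. Replace $x$ by $x+\eta(\one_O-x)$ with $\eta=\delta/(2Tn^2)$. This raises $\Phi$ by at least $\eta\delta v/2-\eta^2Tvn^2/2=\eta\delta v/4$. So $8Tn^3/\delta^2$ steps suffice when all estimates are accurate, and polynomially many samples ensure this with probability $1-\delta$.
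\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Write $\rho=\rho_j$ and $\psi(A)=(1-\rho)f(A)+\rho f(A\cup Y)$. We must bound $\E[\psi(A)]$. For a coverage function, let $o_u,y_u\in\{0,1\}$ indicate whether $O$ and $Y$ cover the point $u$.

\emph{Setting (U).} For a distribution over independent sets, let $p_u$ be the probability that $u$ is covered. Draw $A$ from a distribution that maximizes $\sum_u(p_u-p_u^2/2)$. Shifting probability towards $O$ cannot help, so $\sum_u(1-p_u)(o_u-p_u)\le0$. Hence
\[ \E[\psi(A)]=\sum_u\big(p_u+\rho(1-p_u)y_u\big)\ge\sum_u\big(p_u+\rho(1-p_u)(y_u+o_u-p_u)\big). \]
All terms on the right are nonnegative. If $O\cup Y$ covers $u$, its term is at least $p_u+\rho(1-p_u)^2\ge1-1/(4\rho)=\beta_{j+1}$.

\medskip
In the other two settings we compute $x$ by Claim~\ref{cl:stat} and apply swap rounding \cite{CVZ10}. This procedure does not look at the objective. It returns an independent set $A$ whose expected value, under any monotone submodular function, is at least that of independent sampling with probabilities $x_e$. As $x_e\ge1-\exp(-x_e)$, we have $\E[\psi(A)]\ge\E[\psi(X(x))]$ for each $x$. Since \eqref{eq:stat} fails with probability at most $\delta$, it suffices to show that it implies
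\begin{equation}\label{eq:goal}
\E[\psi(X(x))]\ge\rho_{j+1}f(O\cup Y)-\delta v.
\end{equation}

\emph{Setting (C).} Take $s=1$. Let $a_u$ be the sum of $x_e$ over the elements that cover $u$. Then \eqref{eq:stat} implies $\sum_ue^{-a_u}(o_u-a_u)\le\delta v$, and so
\[ \E[\psi(X(x))]\ge\sum_u\big(1-e^{-a_u}+\rho e^{-a_u}(y_u+o_u-a_u)\big)-\delta v. \]
All terms of the sum are nonnegative, because $e^a\ge1+a$. If $O\cup Y$ covers $u$, its term is at least $\gamma_{j+1}$ by \eqref{eq:min}. This proves \eqref{eq:goal}.

\emph{Setting (S).} Let $T$ be the parameter in \eqref{eq:T} for $\sigma_j,\sigma_{j+1}$, and let $\lambda=T^2-2\ge0$. Let $s$ have density $(\one_{(0,T]}+\lambda\one_{(0,1]})/(T+\lambda)$. Define $g(s)=F(sx)$ and $h(s)=\E[f(X(sx)\cup Y)]$. Then $g\le h$, and $h$ is concave by submodularity. We also have
\[ \langle\nabla F(sx),x\rangle=g'(s),\qquad \langle\nabla F(sx),\one_O\rangle\ge\E\big[f(O\mid X(sx)\cup Y)\big]\ge f(O\cup Y)-h(s). \]
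Substituting into \eqref{eq:stat} and using $g(T)\le h(T)$, we obtain
\[ (T+\lambda)\big(f(O\cup Y)-\delta v\big)\le\int_0^Th(s)\,ds+\lambda\int_0^1h(s)\,ds+h(T)+\lambda g(1). \]
Now bound $h(s)$ everywhere by the tangent $h(1)+(s-1)h'(1)$. The coefficient of $h'(1)$ is $(T^2/2-T)-\lambda/2+(T-1)=0$. The right side is therefore at most $\lambda g(1)+(T+\lambda+1)h(1)$. Divide by $T+2\lambda+1=(2T+3)(T-1)$, and note that $T+\lambda=(T+2)(T-1)$. By \eqref{eq:T},
\[ \sigma_{j+1}\big(f(O\cup Y)-\delta v\big)\le(1-\sigma_j)g(1)+\sigma_jh(1)=\E[\psi(X(x))]. \qedhere \]
\end{proof}

\subsection{Setting aside heavy elements}

A level must survive $b$ updates. We commit to a small random set $Z$ and set aside a set $H$ of rank $O_\delta(b)$. All other elements will have so little marginal value that we can afford to lose $\rk(H)+b$ of them.

\begin{lemma}\label{lem:heavy}
Let $C=2^{1+1/\delta^2}/\delta$. Given $\cM$, $f$, a set $G$ and an integer $b\ge1$, a randomized polynomial-time procedure finds sets $Z\subseteq H\subseteq G$ and a number $\tau\ge0$. The set $Z$ is independent, $\rk(H)+b\le Cb$, and $f(e\mid Z)\le\tau$ for all $e\in G\setminus H$.

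Moreover, fix any set $D$ of rank at most $b$ and any independent set $O$, not necessarily inside $G$. Let $\mu$ be the largest value of an independent subset of $G\setminus D$. Then:
\begin{enumerate}
\item[(a)] $\E[f(Z)-f(Z\setminus D)]\le2\delta\mu$;
\item[(b)] $\E[(\rk(H)+b+1)\tau]\le8\delta\mu$;
\item[(c)] there is a set $O'\subseteq O\setminus Z$, depending on $Z$, such that $O'\cup Z$ is independent and $\E[f(O')]\ge(1-\delta)f(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=b/\delta$ and $L=1/\delta^2$, and draw $q$ uniformly from $\{2p,4p,\ldots,2^Lp\}$. Start with $P=Z=\emptyset$. Round $i=1,2,\ldots$ goes as follows.
\begin{enumerate}
\item Give each $e\in G\setminus P$ the weight $f(e\mid Z)$. Run the matroid greedy algorithm in $\cM/P$ on the elements of positive weight, until it has $p$ elements or cannot continue. Call the result $Q_i$. Let $\tau_i$ be the least weight in $Q_i$ if $|Q_i|=p$, and let $\tau_i=0$ otherwise.
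\item If $|Q_i|<p$ or $i=q$, return $Z$, $H=G\cap\spn(P\cup Q_i)$ and $\tau=\tau_i$.
\item Draw $e_i\in Q_i$ with probability inversely proportional to its weight, and add it to $P$. With probability $\delta$, add it to $Z$ as well.
\end{enumerate}
The set $P\supseteq Z$ stays independent, and $\rk(H)+b+1\le q+p+b\le2q\le Cb$. An element of $G\setminus H$ has weight at most $\tau$, since otherwise the greedy algorithm would have taken it.

For (a) and (b), ignore $q$ and continue through $2^Lp$ complete rounds, or until some $|Q_i|<p$. In the latter case set all later $\tau_i$ to zero. Let $Z^*\supseteq Z$ be the final set, and let $\omega_i\ge\tau_i$ be the weight of $e_i$ when it is drawn. Then $f(Z^*)=\sum_{e_i\in Z^*}\omega_i$. Given the past, every element of $Q_i$ contributes equally to $\E[\omega_i]$. At most $b=\delta p$ of them lie in $D$, since $Q_i$ is independent. So $\Sigma=\sum_{e_i\in Z^*\cap D}\omega_i$ satisfies $\E[\Sigma]\le\delta\,\E[f(Z^*)]$. By submodularity, both $f(Z)-f(Z\setminus D)$ and $f(Z^*)-f(Z^*\setminus D)$ are at most $\Sigma$. As $f(Z^*\setminus D)\le\mu$, we get $\E[f(Z^*)]\le\mu/(1-\delta)\le2\mu$, and (a) follows.

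The numbers $\tau_i$ are nonincreasing. Indeed, if $|Q_{i+1}|=p$, then $Q_{i+1}$ was also independent in the matroid of round $i$, where its weights were no smaller. Thus $q\tau_q\le2\sum_{q/2<i\le q}\tau_i$. These ranges are disjoint for the $L$ values of $q$, and $\E[\sum_i\tau_i]\le\E[f(Z^*)]/\delta\le2\mu/\delta$. Hence $\E[q\tau_q]\le4\mu/(\delta L)=4\delta\mu$. Since $\tau=\tau_q$, this gives (b).

For (c), let $w(o)$ be the marginal values of the elements of $O$ in some fixed order. Then $w(O)=f(O)$, and $w(S)\le f(S)$ for $S\subseteq O$. Now sort $O$ by decreasing $w$. Let $O'$ consist of those elements that are not spanned by $Z$ and their predecessors. Then $O'$ is disjoint from $Z$ and $O'\cup Z$ is independent. For a prefix $S$ of the sorted order, call round $i$ \emph{risky} if $e_i$ is spanned by $S$ and the set $Z$ at the start of that round. We have
\[ |O'\cap S|=\rk(S\cup Z)-|Z|=|S|-|\{\text{risky }i:\ e_i\in Z\}|. \]
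In a risky round, $e_i$ is spanned by $S\cup\{e_1,\ldots,e_{i-1}\}$. The number of rounds with this property is $|S|+|P|-\rk(S\cup P)\le|S|$. Whether a round is risky is determined before its last coin is tossed. So $\E[|O'\cap S|]\ge(1-\delta)|S|$. As $w$ is a nonnegative combination of indicators of prefixes, $\E[f(O')]\ge\E[w(O')]\ge(1-\delta)f(O)$.
\end{proof}

\subsection{The algorithm and its analysis}

\paragraph{The schedule.}
Let $B=\lceil m^{1/K}\rceil$ and $b_\ell=B^{K-\ell}$ for $\ell\in[K]$. Draw $\theta$ uniformly from $\{0,\ldots,b_1-1\}$. After update $t$, rebuild all levels $\ell$ with $t\equiv\theta\pmod{b_\ell}$, in increasing order of $\ell$ and with fresh randomness. Note that whenever a level is rebuilt, so are all later levels. We treat the times $t\le0$ as having $V_t=\emptyset$.

\paragraph{The levels.}
Level $\ell$ has a matroid $\cM_\ell$, an objective $f_\ell$ and a current ground set $W_\ell$. For $\ell=1$ these are $\cM$, $f$ and $V_t$. Let $I_\ell$ be the set of elements inserted since level $\ell$ was last rebuilt. A level $\ell<K$ is rebuilt in two steps.
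\begin{enumerate}
\item Let $G_\ell$ be the current set $W_\ell$. Apply Lemma~\ref{lem:heavy} to $\cM_\ell,f_\ell,G_\ell,b_\ell$ to get $Z_\ell$ and $H_\ell$.
\item Apply Lemma~\ref{lem:hedge}, with $j=K-\ell$, to the objective $f_\ell(\cdot\mid Z_\ell)$ and the matroid $\cM_\ell/H_\ell$ on $G_\ell\setminus H_\ell$. Call the result $A_\ell$, and set $A'_\ell=A_\ell$.
\end{enumerate}
After each other update, replace $A'_\ell$ by a maximal subset of $A'_\ell\cap V_t$ that is independent in $\cM_\ell/(H_\ell\cup I_\ell)$. An update has rank at most one, so this removes at most one element. The next level is defined by
\[ \cM_{\ell+1}=\cM_\ell/Z_\ell,\qquad f_{\ell+1}=f_\ell(\cdot\mid Z_\ell\cup A_\ell),\qquad W_{\ell+1}=\big((H_\ell\setminus Z_\ell)\cup I_\ell\big)\cap V_t. \]
Conditioning preserves coverage functions, so we stay in the same setting. Level $K$ is rebuilt after every update by solving the offline problem for $\cM_K,f_K,W_K$. We do this exactly in setting (U), and with expected ratio $1-1/e-\delta$ otherwise \cite{CCPV11}. Call the solution $\hat S_K$.

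\paragraph{The solution.}
For $\ell<K$ let $\hat S_\ell=(Z_\ell\cap V_t)\cup A'_\ell\cup\hat S_{\ell+1}$. By induction, $\hat S_\ell\subseteq W_\ell$ is independent in $\cM_\ell$: the set $Z_\ell\cup\hat S_{\ell+1}$ is an independent subset of $H_\ell\cup I_\ell$, and $A'_\ell$ is independent after contracting $H_\ell\cup I_\ell$.

We call $\hat S_1$ the \emph{target}. After each update, the actual solution makes up to $R=4KCB/\delta$ changes towards the target. It first removes its deleted element, if there is one. It then removes the other elements outside the target, and only then adds missing elements. The result lies in $V_t$ and is a subset of the old solution or of the target. So it is feasible, and the recourse is at most $R$.

\begin{claim}\label{cl:catch}
For each $t$ there is an event of probability at least $1-K\delta$, depending only on $\theta$, on which $S_t$ equals the target.
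\end{claim}

\begin{proof}
We have $|\hat S_1|\le m\le Bb_1$ and $|\hat S_{\ell+1}|\le\rk_{\cM_\ell}(H_\ell)+b_\ell\le Cb_\ell$. So $|\hat S_\ell|\le CBb_\ell$ for all $\ell$. A level that is not rebuilt loses at most two elements in a step. The number $\Delta_s$ of changes to the target at step $s$ is therefore at most $2K$ plus $2CBb_\ell$ for each rebuilt level $\ell$.

Let $t_\ell\le t$ be the last rebuilding time of level $\ell$. Then $t-t_\ell+1$ is uniform in $\{1,\ldots,b_\ell\}$. With probability at least $1-K\delta$, it is at least $\delta b_\ell$ for all $\ell$. In that case, for every $L$, the last $L$ steps contain at most $L/(\delta b_\ell)$ rebuilds of level $\ell$. Hence the sum of $\Delta_s$ over these steps is at most $L(2K+2KCB/\delta)\le LR$.

The size $d_s$ of the symmetric difference between solution and target satisfies $d_0=0$ and $d_s\le\max\{0,d_{s-1}+\Delta_s-R\}$. If $d_t>0$, let $t-L$ be the last time at which it was zero. Then $d_t\le\sum_{s=t-L+1}^t\Delta_s-LR\le0$, a contradiction.
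\end{proof}

\begin{claim}\label{cl:value}
Fix $t$, $\theta$ and the outcomes of the latest rebuilds of levels $1,\ldots,\ell-1$. Let $\OPT_\ell$ be the optimum for $\cM_\ell,f_\ell,W_\ell$ at time $t$, and let $j=K-\ell$. Then
\[ \E[f_\ell(\hat S_\ell)]\ge\big(\rho_{j+1}-12(j+1)\delta\big)\OPT_\ell. \]
\end{claim}

\begin{proof}
We use induction on $j$. The case $j=0$ is the offline guarantee. Let $j\ge1$, and drop the subscript $\ell$. Let $O$ be an optimal solution, and let $D$ be the set of elements of $G$ deleted since the rebuild. The adversary is oblivious, so $O$ and $D$ are fixed by the conditioning. We have $\rk(D)\le b$ and $W=(G\cup I)\cap V_t\supseteq G\setminus D$. So Lemma~\ref{lem:heavy} applies with $\mu\le\OPT$. Let $O'$ be the set from part (c).

Split $O'$ into $Y=O'\cap W_{\ell+1}$ and $O'\cap(G\setminus H)$. Let $O''$ be a maximal subset of the second part that is independent in $\cM/H$. It omits at most $\rk(H)$ elements, each of marginal value at most $\tau$ given $Z$. Hence
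\begin{equation}\label{eq:opt}
f(O'\mid Z)-\rk(H)\tau\le f(O''\cup Y\mid Z)\le\OPT.
\end{equation}
The set $Y$ is feasible at the next level, so $f(Y\mid Z\cup A)\le\OPT_{\ell+1}$. Also $\OPT_{\ell+1}\le\OPT$. The sets $O''$ and $Y$ are determined before $A$ is drawn. We apply the induction hypothesis, then Lemma~\ref{lem:hedge} with $v\le\tau$, and then \eqref{eq:opt}:
\begin{align*}
\E[f(Z\cup A\cup\hat S_{\ell+1})]
&\ge\E\big[f(Z)+f(A\mid Z)+\rho_jf(Y\mid Z\cup A)\big]-12j\delta\,\OPT\\
&\ge\E\big[f(Z)+(\rho_{j+1}-\delta)f(O''\cup Y\mid Z)-\tau\big]-12j\delta\,\OPT\\
&\ge\rho_{j+1}\E[f(O')]-\E[(\rk(H)+1)\tau]-(12j+1)\delta\,\OPT.
\end{align*}
To obtain $\hat S_\ell$ from $Z\cup A\cup\hat S_{\ell+1}$, first remove the at most $b$ elements of $A\setminus A'$. This loses at most $b\tau$. Then remove $Z\cap D$, which by submodularity loses at most $f(Z)-f(Z\setminus D)$. Parts (a), (b) and (c) of Lemma~\ref{lem:heavy} bound the remaining expected losses by $2\delta\,\OPT$, $8\delta\,\OPT$ and $\delta\,\OPT$. The total loss is at most $12(j+1)\delta\,\OPT$.
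\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Claim~\ref{cl:value} with $\ell=1$ holds for every $\theta$. Together with Claim~\ref{cl:catch}, it gives a ratio of at least $(1-K\delta)(\rho_K-12K\delta)\ge\rho_K-13K\delta$. Take $\delta=1/\lceil13K/\eps\rceil$. The recourse is $4KCB/\delta=O_{K,\eps}(m^{1/K})$. In settings (C) and (S), every step takes polynomial time.
\end{proof}

\subsection{Subpolynomial recourse}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
In welfare maximization without deletions, new items never conflict with old ones. We can therefore skip Lemma~\ref{lem:heavy} and take $Z_\ell=H_\ell=\emptyset$ and $C=1$. In the proof of Claim~\ref{cl:value} we then have $A'=A$, $O'=O$ and $O''=O\cap G$. The only loss at a level is that of Lemma~\ref{lem:hedge}, which is at most $2\delta\,\OPT$ because $v\le\OPT$. So both claims remain valid. The ratio is at least $\sigma_K-13K\delta$, the recourse is $4KB/\delta$, and the time is polynomial also in $K$ and $1/\delta$.

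Take $K=\lceil8\log m/\log R\rceil$ and $\delta=1/(260K^2)$. By Claim~\ref{cl:const}, the ratio is at least $1/2+1/(20K)$. We have $B\le2R^{1/8}$ and $K=O(\log m)=O(R^{1/4})$. The recourse is thus $O(K^3B)=O(R^{7/8})$, which is at most $R$ for large $m$.

For the negative statement, take $K=\lfloor\log m/(3\log R)\rfloor$. If $K<2$ there is nothing to prove. Otherwise use Claim~\ref{cl:U} with $n=K$, so that $N=K^2$, and Lemma~\ref{lem:batch} with $\eps=1/K$. Then $\Lambda=2K^4R\le R^3$, and the number of items is at most $2K^2\Lambda^{K-1}\le R^{3K}\le m$. The ratio is therefore at most $\beta_K+2/K=1/2+O(\log R/\log m)$.
\end{proof}

\end{document}
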